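# Sharp Convergence Rates for Lipschitz Learning on Lipschitz and Hölder Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz learning propagates labels by solving the infinity Laplace equation on a geometric graph. For general label sets, the known convergence rates require the geodesic and Euclidean distances of the sampled domain to agree to first order, which fails at a re-entrant corner. We remove this hypothesis and improve the rates. For a graph with bandwidth $h$ and resolution $\delta$ on any bounded domain with $C^{0,\beta}$ boundary, $0<\beta\le1$, we prove the uniform error bound
$$h^{\beta/3}+\sqrt{(\delta/h)\log(h/\delta)}.$$
No lower bound on the gradient of the limit is needed. We also show that the exponent $\beta/3$ is optimal for every $\beta$ in dimensions $d\ge3$, even for unweighted graphs on arbitrarily fine point clouds. In particular, the sharp exponent on Lipschitz domains is $1/3$.

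## 1 Introduction

In graph-based semi-supervised learning one is given a point cloud $\Omega_n$, sampled from a domain $\Omega\subset\mathbb R^d$, and labels on a subset $\mathcal O_n$. Lipschitz learning [13] joins points at Euclidean distance at most $h$ and extends the labels by solving the graph infinity Laplace equation. The expected limit is the absolutely minimizing Lipschitz extension (AMLE) for the geodesic distance $d_\Omega$. The graph does not know $\Omega$, so its edges may cut across the complement. Since the boundary usually carries no labels, these edges affect the solution.

Le Gruyer [14] proved convergence for networks whose edge lengths are intrinsic distances. Calder [6] treated the flat torus, and Roith and Bungert [17] proved Gamma-convergence on domains without internal corners. Rates for Dirichlet problems and wide stencils are due to Smart [18] and to Li and Salgado [15]. The work closest to ours is that of Bungert, Calder and Roith [4]. They allow arbitrary label sets and any bandwidth much larger than the resolution $\delta_n$, under the hypothesis
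$$d_\Omega(x,y)\le|x-y|+\phi(|x-y|)\quad\text{for nearby }x,y,\qquad \phi(t)=o(t).\tag{1.1}$$
Put $\xi=(\delta_n+\phi(h))/h$. After optimization of a free parameter, their main theorem bounds the error by
$$h^{1/5}+\xi^{1/4}\quad\text{in general},\qquad h^{1/3}+\xi^{1/2}\quad\text{if }\inf|\nabla u|>0.\tag{1.2}$$
In [5] they obtained the rate $n^{-1/(9d)}$, up to logarithms, for random graphs at the connectivity scale, with labels along the entire boundary.

Condition (1.1) already excludes an L-shaped domain. This paper makes three contributions.

- We prove an error estimate on every bounded domain whose geodesic distance is continuous.
- Under (1.1), we improve the two bounds in (1.2) to $h+\sqrt{\xi\log(1/\xi)}$ and $h+\sqrt\xi$.
- We show that a $C^{0,\beta}$ boundary contributes an error $h^{\beta/3}$, and that this exponent is sharp for $d\ge3$.

Let us describe the ideas. On a rough domain a single edge may shorten the geodesic distance by a large factor. However, an entire path saves only $O(h^\beta)$, because all its edges can be pushed into the domain by one map close to the identity. To pass from distances to solutions, we treat each dyadic range of slopes separately, at a length scale adapted to that range. This step builds on three known devices: patching [8, 16, 18], Jensen's quadratic perturbation [11], and the comparison of maxima and minima over balls of Armstrong and Smart [2, 3].

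For the lower bound we cut rows of thin slanted needles into a spherical obstacle. Consecutive needles are just close enough to be joined by an edge. In the graph each row acts as a tunnel of length about $h^{\beta/3}$ that is expensive to leave midway. In the continuum the needles are dead ends. The tunnels are oriented so that their effects on the graph solution add up.

Section 2 contains the setting and the results. Sections 3 and 4 collect discrete and continuum tools. The upper bound is proved in Section 5 and the lower bound in Section 6.

## 2 Setting, Assumptions, and Main Results

### 2.1 The Discrete Problem

Let $\emptyset\ne\mathcal O_n\subset\Omega_n\subset\mathbb R^d$ be finite sets, and let $h>0$. We use the same kernels as [4].

**Assumption 1.** The function $\eta:(0,\infty)\to[0,\infty)$ is nonincreasing and vanishes on $(1,\infty)$. The function $t\eta(t)$ attains a positive maximum $\sigma_\eta$ at some $t_0\in(0,1]$.

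Distinct vertices are neighbors, written $x\sim y$, if $\eta(|x-y|/h)>0$. Their edge has length $\ell(x,y)=\sigma_\eta h/\eta(|x-y|/h)$. Thus
$$x\sim y\ \Rightarrow\ |x-y|\le\min\{h,\ell(x,y)\},\qquad 0<|x-y|\le t_0h\ \Rightarrow\ x\sim y,\ \ \ell(x,y)\le t_0h.\tag{2.1}$$
A *path* is a sequence of vertices in which consecutive ones are equal or neighbors. Its length is the sum of its edge lengths, and this defines the graph distance. For $v:\Omega_n\to\mathbb R$ let
$$S^\pm v(x)=\max_{y\sim x}\frac{\big(\pm(v(y)-v(x))\big)_+}{\ell(x,y)}.$$
The graph infinity Laplace equation is
$$S^+\mathbf u_n=S^-\mathbf u_n\ \text{ in }\Omega_n\setminus\mathcal O_n,\qquad \mathbf u_n=\mathbf g_n\ \text{ on }\mathcal O_n.\tag{2.2}$$
It has a unique solution on a connected graph [6]. We call $v$ a *subsolution* if $S^+v\ge S^-v$ outside $\mathcal O_n$.

### 2.2 Discrete to Continuum

Let $\Omega$ be a bounded domain with $\Omega_n\subset\overline\Omega$, and let $\mathcal O\subset\overline\Omega$ be closed and nonempty. With $d_H$ the Euclidean Hausdorff distance, the resolution is
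$$\delta_n=\max\{d_H(\Omega_n,\overline\Omega),\,d_H(\mathcal O_n,\mathcal O)\}.$$
We write $\pi_n$ and $\pi_{\mathcal O_n}$ for closest point projections onto $\Omega_n$ and $\mathcal O_n$, and we put $u_n=\mathbf u_n\circ\pi_n$.

### 2.3 The Continuum Problem

Let $d_\Omega(x,y)$ be the infimum of the lengths of curves from $x$ to $y$ in $\overline\Omega$. The symbols $B_\Omega$, $\operatorname{dist}_\Omega$ and $\operatorname{diam}_\Omega$ refer to this metric.

**Assumption 2.** The function $d_\Omega$ is finite and continuous on $\overline\Omega\times\overline\Omega$.

Then $(\overline\Omega,d_\Omega)$ is a compact geodesic space with the Euclidean topology. The assumption on the labels is that of [4].

**Assumption 3.** There is $M>0$ such that $g:\mathcal O\to\mathbb R$ is $M$-Lipschitz for $d_\Omega$, $\mathbf g_n$ is $M$-Lipschitz for the graph distance, and $|\mathbf g_n\circ\pi_{\mathcal O_n}-g|\le M\delta_n$ on $\mathcal O$.

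This holds, for example, if $g$ and $\mathbf g_n$ are restrictions of one Lipschitz function on $\mathbb R^d$.

Let $u$ be the AMLE of $g$. We use the following known facts; see [12, Proposition 4.1], [16] and [4, Section 4]. The function $u$ exists, is unique and is $M$-Lipschitz for $d_\Omega$. It satisfies comparison with distance functions: for relatively open $G\subset\overline\Omega\setminus\mathcal O$, $y\in\overline\Omega\setminus G$ and $b\ge0$,
$$\max_{\overline G}\big(\pm u-b\,d_\Omega(y,\cdot)\big)=\max_{\partial G}\big(\pm u-b\,d_\Omega(y,\cdot)\big),\tag{2.3}$$
where $\partial G$ is the relative boundary. For disconnected $G$, apply the usual statement to each component.

### 2.4 Main Results

The domain enters through the chain distance
$$d^h(x,y)=\inf\Big\{\sum_{i=1}^k|x_i-x_{i-1}|:\ x_i\in\overline\Omega,\ x_0=x,\ x_k=y,\ |x_i-x_{i-1}|\le h\Big\}\le d_\Omega(x,y).$$

**Theorem 2.1 (General Convergence Result).** *Let Assumptions 1–3 hold. Let $\kappa,\omega\ge0$ satisfy*
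$$d_\Omega\le(1+\kappa)\,d^h+\omega\quad\text{on }\overline\Omega\times\overline\Omega,\tag{2.4}$$
*and put $\xi=\kappa+\delta_n/h$. There are $c,C>0$, depending only on $t_0$ and $\operatorname{diam}_\Omega\overline\Omega$, such that the following holds if $h,\omega,\xi\le c$.*

1. *We have*
$$\sup_{\overline\Omega}|u-u_n|\le CM\Big(h+\omega^{1/3}+\sqrt{\xi\log(1/\xi)}\Big).$$
2. *If $|\nabla u|\ge\alpha$ on $\overline\Omega\setminus\mathcal O$ for some $\alpha\in(0,M]$, then $\log(1/\xi)$ can be replaced by $\log(2M/\alpha)$.*

Here $|\nabla u|(y)=\limsup_{x\to y}|u(x)-u(y)|/d_\Omega(x,y)$. In the corollaries, Assumptions 1 and 3 hold with fixed $\eta$ and $M$, and $h$ and $\delta_n/h$ are small.

**Corollary 2.2 (Convergence on General Domains).** *Under Assumption 2, $u_n\to u$ uniformly whenever $h_n\to0$ and $\delta_n/h_n\to0$.*

**Corollary 2.3 (Hölder and Lipschitz Domains).** *Let $\partial\Omega$ be locally a graph of class $C^{0,\beta}$ with $0<\beta\le1$, or of class $C^{1,\beta-1}$ with $1<\beta\le2$. Then*
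$$\sup_{\overline\Omega}|u-u_n|\lesssim h^{\beta/3}+\sqrt{\frac{\delta_n}h\log\frac h{\delta_n}}.$$

Both follow from Theorem 2.1 and Proposition 4.1 below.

**Corollary 2.4 (Domains without Internal Corners).** *Suppose that (1.1) holds on $\overline\Omega$, with $\phi(t)/t$ nondecreasing, and let $\xi=(\delta_n+\phi(h))/h$. Then the error is $O(h+\sqrt{\xi\log(1/\xi)})$. It is $O(h+\sqrt\xi)$ if $\inf|\nabla u|>0$.*

*Proof.* Summing (1.1) along a chain gives (2.4) with $\kappa=\phi(h)/h$ and $\omega=0$. ∎

The second main result shows that the boundary term in Corollary 2.3 is optimal for $\beta\le1$, even for a fixed domain and fixed smooth labels.

**Theorem 2.5 (Sharpness).** *Let $d\ge3$, $0<\beta\le1$ and $\eta=1_{(0,1]}$. Let $\vartheta$ be any positive function with $\vartheta(h)\to0$ as $h\to0$. There are a bounded $C^{0,\beta}$ domain $\Omega$, a closed set $\mathcal O\subset\overline\Omega$, a function $g\in C_c^\infty(\mathbb R^d)$ and a sequence $h_j\to0$ with the following property. For $h=h_j$, all $\Omega_n,\mathcal O_n$ with $\delta_n\le h^2$, and $\mathbf g_n=g|_{\mathcal O_n}$,*
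$$\max_{\Omega_n}|u-\mathbf u_n|\ge\vartheta(h)\,h^{\beta/3}.$$

For these point clouds Corollary 2.3 gives the matching upper bound $Ch^{\beta/3}$.

**Remark 2.6 (Relation to previous results).** On a Lipschitz domain, the choice $h=\delta_n^{3/5}$ gives the rate $\delta_n^{1/5}\sqrt{\log(1/\delta_n)}$. Without a gradient bound, the best rate in [4] is $\delta_n^{1/9}$, even on convex domains, and the rate in [5] has the same exponent. Like [4], and unlike [5], we need $h\gg\delta_n$.

### 2.5 Extensions and Limitations

The proof of Theorem 2.1 does not use that $\Omega$ is open. It applies to any compact subset of $\mathbb R^d$ with finite continuous geodesic distance, such as a compact connected submanifold.

The sharpness statement concerns the term $h^{\beta/3}$ for $\beta\le1$ and $d\ge3$, over the class of admissible kernels. We do not claim optimality for $d=2$, for $\beta>1$, for each individual kernel, or of the term in $\xi$.

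## 3 Discrete: Ascent Paths and Patching

From now on $\delta_n\le t_0h/4$, and we put $\tau=t_0h-2\delta_n$.

**Lemma 3.1.** *Let $\gamma:[0,\Lambda]\to\overline\Omega$ be parametrized by arclength. Let $x,y$ be vertices within Euclidean distance $\delta_n$ of $\gamma(0),\gamma(\Lambda)$, respectively. Then $x$, the vertices $\pi_n(\gamma(i\tau))$ with $0<i\tau<\Lambda$, and $y$ form a path. It has at most $\Lambda/\tau+1$ steps, each of length at most $t_0h$, and total length at most $2\Lambda+h$.*

*Proof.* Consecutive vertices are at Euclidean distance at most $\tau+2\delta_n=t_0h$. Now use (2.1). ∎

In particular, the graph is connected and has diameter at most $2\operatorname{diam}_\Omega\overline\Omega+h$.

**Lemma 3.2.** *Let $v$ be a subsolution and let $\sigma>0$.*

(a) *If $x\notin\mathcal O_n$ and $S^+v(x)\ge\sigma$, there is a path from $x$ to $\mathcal O_n$ along which $v$ increases by at least $\sigma\ell$ on each edge, and whose unlabeled vertices satisfy $S^+v\ge\sigma$. We call it a $\sigma$-ascent.*

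(b) *Let $x_0,\dots,x_k$, $k\ge1$, be a path of unlabeled vertices with steps of length at most $l$, where $l>0$. If $v(x_0)-v(x_k)\ge\sigma kl$, then for some $i<k$,*
$$S^+v(x_i)\ge\sigma,\qquad v(x_i)\ge v(x_0)-\sigma il.$$

*Proof.* (a) A neighbor $y$ realizing $S^+v(x)$ has $S^-v(y)\ge\sigma$. So either $y\in\mathcal O_n$ or $S^+v(y)\ge\sigma$. Iterate. The process stops because $v$ increases strictly.

(b) The function $i\mapsto v(x_i)+\sigma il$ has a maximizer $i<k$. Then $v(x_i)-v(x_{i+1})\ge\sigma l$, and so $S^+v(x_i)\ge S^-v(x_i)\ge\sigma$. ∎

Write $S=S^+\mathbf u_n=S^-\mathbf u_n$ outside $\mathcal O_n$. Suppose that $S(x)>0$. Joining the ascents of $\mathbf u_n$ and $-\mathbf u_n$ from $x$ gives a path between labeled vertices with average slope at least $S(x)$. Hence $S\le M$, and $\mathbf u_n$ is $M$-Lipschitz for the graph distance.

For $s>0$ put $Z_s=\mathcal O_n\cup\{S\ge s\}$. The next lemma is the patching construction of [8, 16] on a weighted graph; see also [10, 18].

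**Lemma 3.3.** *There is a subsolution $v_s$ such that $v_s=\mathbf u_n$ on $Z_s$,*
$$0\le\mathbf u_n-v_s\le2s\,(2\operatorname{diam}_\Omega\overline\Omega+h),\qquad\text{and}\qquad S^+v_s=\max\{S,s\}\ \text{ outside }\mathcal O_n.$$

*Proof.* Let $v_s(x)$ be the maximum of $\mathbf u_n(z)-s\cdot\operatorname{length}(P)$ over all paths $P$ from $x$ to some $z\in Z_s$ that meet $Z_s$ only in their last vertex. On edges with an endpoint outside $Z_s$, the slope of $\mathbf u_n$ is at most $s$ in absolute value. This gives the two-sided bound.

Let $x\notin Z_s$ and $y\sim x$. Prepending an edge to a path shows $v_s(x)\ge v_s(y)-s\ell(x,y)$. We also have $v_s(y)\ge v_s(x)-s\ell(x,y)$. This follows by symmetry if $y\notin Z_s$, and from $\mathbf u_n(y)\ge\mathbf u_n(x)-s\ell(x,y)$ if $y\in Z_s$. So $S^\pm v_s(x)\le s$. The first edge of an optimal path gives $S^+v_s(x)=s$.

If $x\in Z_s\setminus\mathcal O_n$, the same edge bounds give $S^\pm v_s(x)\le S(x)$. The neighbor realizing $S^+\mathbf u_n(x)$ lies in $Z_s$, so $S^+v_s(x)=S(x)$. ∎

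## 4 Continuum: Geodesic Distances and Descent

### 4.1 Chain Distances on Rough Domains

**Proposition 4.1.**

1. *Under Assumption 2, $\sup(d_\Omega-d^h)\to0$ as $h\to0$.*
2. *A domain as in Corollary 2.3 satisfies Assumption 2, and $d_\Omega\le d^h+Ch^\beta$ for small $h$.*

*Proof.* 1. This is a standard compactness argument; compare [1]. If the claim fails, there are $c>0$ and $h_j\to0$, and $h_j$-chains from $x_j$ to $y_j$ of length at most $d_\Omega(x_j,y_j)-c$. By the Arzelà–Ascoli theorem, a subsequence of the corresponding polygons converges to a curve in $\overline\Omega$, with endpoints $x,y$. Since $d_\Omega$ is continuous, its length is at most $d_\Omega(x,y)-c$. This is impossible.

2. Cover $\partial\Omega$ by finitely many balls $B_i$ such that, in $4B_i$, the domain is a strict epigraph in a unit direction $e_i$. Choose Lipschitz cutoffs $0\le\chi_i\le1$, equal to $1$ on $2B_i$ and supported in $3B_i$. Put
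$$\Phi_t(x)=x+t\sum_i\chi_i(x)e_i.$$
This map is $(1+Ct)$-Lipschitz. Performing the translations one after another shows that $\Phi_t(\overline\Omega)\subset\overline\Omega$ for small $t\ge0$. In particular, $d_\Omega(x,\Phi_t(x))\le Ct$ for $x\in\overline\Omega$.

Let $x\notin\overline\Omega$ lie on a segment of length at most $h$ with endpoints in $\overline\Omega$. For small $h$ we have $x\in2B_i$ for some $i$, and $x$ lies at most $C_0h^\beta$ below the boundary graph. For $\beta\le1$ this follows from Hölder continuity, and for $\beta>1$ from the error bound for linear interpolation. With $t=C_0h^\beta$ we get $x+te_i\in\overline\Omega$, and the remaining translations keep this point in $\overline\Omega$.

Thus $\Phi_t$ maps the polygon of every $h$-chain into $\overline\Omega$, and
$$d_\Omega\le(1+Ch^\beta)\,d^h+Ch^\beta.$$
For one fixed $h$, the function $d^h$ is bounded because $\overline\Omega$ is compact and connected. Hence $d_\Omega$ is bounded, and the estimate follows from $d^h\le d_\Omega$. Applying it with $h=|x-y|$ gives continuity. ∎

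### 4.2 Descent for Absolute Minimizers

We need the following form of the increasing slope estimate of Crandall, Evans and Gariepy [7].

**Lemma 4.2.** *Let $\operatorname{dist}_\Omega(y,\mathcal O)>R>0$, and let $y'$ minimize $u$ on $\overline B_\Omega(y,R)$.*

(a) *If $d_\Omega(x,y)=qR$ with $q\le1$, then $u(x)\ge(1-q)u(y)+qu(y')$.*

(b) *We have $|\nabla u|(y)\le(u(y)-u(y'))/R\le|\nabla u|(y')$.*

*Proof.* Put $m(x)=(u(x)-\min_{\overline B_\Omega(x,R)}u)/R$, which is continuous. Part (a) is (2.3) for $-u$ on $B_\Omega(y,R)\setminus\{y\}$, with $b=m(y)$.

For $x$ near $y$, apply (a) at both points. This gives $|u(x)-u(y)|\le\max\{m(x),m(y)\}\,d_\Omega(x,y)$, and the first inequality in (b) follows. If $m(y)>0$, then (a) forces $d_\Omega(y,y')=R$. It also gives $u(x)-u(y')\ge m(y)\,d_\Omega(x,y')$ along a geodesic from $y$ to $y'$. This proves the second inequality. ∎

## 5 Discrete-to-Continuum Convergence

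In this section the hypotheses of Theorem 2.1 hold, and we normalize $M=1$. Put $\delta'=2\delta_n+\omega$. By (2.4), points of $\overline\Omega$ at Euclidean distance at most $\delta_n$ have geodesic distance at most $\delta'$.

For a set $Z$ with $\mathcal O_n\subset Z\subset\Omega_n$, define
$$\widehat Z=\{y\in\overline\Omega:\operatorname{dist}(y,Z)\le\delta_n\},\qquad t(y)=\operatorname{dist}_\Omega(y,\widehat Z).$$
Then $\mathcal O\subset\widehat Z$, and $\pi_n(y)\notin Z$ whenever $y\notin\widehat Z$.

### 5.1 A First-Order Estimate

**Lemma 5.1.** *Let $\sigma>0$. Suppose that $w:\Omega_n\to\mathbb R$ satisfies $|w(x)-w(x')|\le\sigma\ell(x,x')$ on every edge with an endpoint outside $Z$. Then for all $y\in\overline\Omega$,*
$$w(\pi_n(y))-u(y)\le\max_Z(w-u)+\delta'+\sigma h+4\sigma t(y).$$
*If $|\nabla u|\ge2\sigma$ outside $\mathcal O$, the last term can be omitted.*

*Proof.* The estimate is immediate if $\pi_n(y)\in Z$, so assume otherwise. Fix $b>0$. We construct a curve from $y$ to some $z\in\widehat Z$, meeting $\widehat Z$ only at its end, whose length $\Lambda$ satisfies
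$$u(z)+2\sigma\Lambda\le u(y)+4\sigma t(y)+(2+2\sigma)b.\tag{5.1}$$

Take a shortest geodesic from $y$ to $\widehat Z$. If $|\nabla u|<2\sigma$ at all points before its end, it satisfies (5.1). Otherwise, stop at a point $y_0\notin\widehat Z$ with $|\nabla u|(y_0)\ge2\sigma$ whose parameter is within $b$ of the infimum of the parameters of such points. Then $u(y_0)\le u(y)+2\sigma t(y)+b$.

As long as $t(y_i)>b$, continue along a geodesic to a minimizer $y_{i+1}$ of $u$ on $\overline B_\Omega(y_i,b)$. By Lemma 4.2(b), each such step lowers $u$ by at least $2\sigma b$ and preserves the bound $|\nabla u|\ge2\sigma$. So eventually $t(y_i)\le b$, and we finish with a shortest geodesic to $\widehat Z$. This proves (5.1). Under the gradient hypothesis, either $t(y)=0$ or we can take $y_0=y$, so the term $4\sigma t(y)$ does not arise.

Choose $z'\in Z$ with $|z-z'|\le\delta_n$. Lemma 3.1 turns the curve into a path from $\pi_n(y)$ to $z'$, all of whose vertices except the last lie outside $Z$. Hence
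$$w(\pi_n(y))\le w(z')+\sigma(2\Lambda+h)\le\max_Z(w-u)+u(z)+\delta'+2\sigma\Lambda+\sigma h.$$
Insert (5.1) and let $b\to0$. ∎

### 5.2 Comparison on One Range of Slopes

**Proposition 5.2.** *Let $s,\lambda\in(0,1]$. Let $v$ be a subsolution with $\lambda|v|\le1/4$, and suppose that $s\le S^+v\le2s$ outside $Z$. Then $w=v+\lambda v^2$ satisfies*
$$\max_{\Omega_n}(w-u)\le\max_Z(w-u)+\delta'+C\Big(sh+\frac\xi\lambda+\sqrt{\frac{s\omega}\lambda}\Big).$$

*Proof.* Put
$$\rho=C_1\Big(h+\frac\xi{\lambda s}+\sqrt{\frac\omega{\lambda s}}\Big),\qquad\varepsilon=\frac{\xi\rho}{t_0}+2\omega.$$
For $C_1=C_1(t_0)$ large and $\xi$ small we have
$$h\le\rho/200,\qquad\varepsilon\le\rho/100,\qquad600\,\varepsilon<\lambda s\rho^2.\tag{5.2}$$
We must show that $w-u\le\max_Z(w-u)+\delta'+Cs\rho$.

Lemma 5.1 applies with $\sigma=3s$ and gives this bound at vertices with $t\le2\rho$. If there are other vertices, let $(x,y)$ maximize $w(x)-u(y)$ over the compact set
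$$\mathcal P=\{(x,y)\in\Omega_n\times\overline\Omega:\ d_\Omega(x,y)\le\rho,\ t(y)\ge2\rho\}.$$
It suffices to bound this maximum. Let $\gamma:[0,d_0]\to\overline\Omega$ be a shortest geodesic from $x$ to $y$. It avoids $\widehat Z$, so Lemma 3.1 gives $w(x)\le w(\pi_n(y))+3s(2\rho+h)$. If $t(y)\le5\rho$, Lemma 5.1 finishes the proof.

We show that $t(y)>5\rho$ is impossible. Note that $d_0>\rho/2$. Otherwise we could replace $x$ by a neighbor with a larger value of $v$ and stay in $\mathcal P$, because neighbors have geodesic distance at most $2h+\omega$.

*Step 1: moving $x$.* Choose an integer $k$ with $a:=kt_0h\in[\rho/11,\rho/10]$. Put $x_i=\pi_n(\gamma(i\tau))$ for $0\le i\le k$, and set
$$x^-=x_k,\qquad\sigma=\max\{s,\ (v(x)-v(x^-))/a\}.$$
There is $i<k$ with $S^+v(x_i)\ge\sigma$ and $v(x_i)\ge v(x)-\sigma it_0h$. Indeed, take $i=0$ if $\sigma=s$, and use Lemma 3.2(b) otherwise.

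Follow a $\sigma$-ascent from $x_i$ until its Euclidean length is at least $it_0h+a$. Up to that time it stays within $d^h$-distance $2a+h$ of $x^-$. It therefore stays in $B_\Omega(y,2\rho)$ and meets no label. Call its endpoint $x^+$, and write its Euclidean length as $it_0h+b$, with $a\le b\le a+h$. By (2.1),
$$v(x^+)\ge v(x)+\sigma b,\qquad v(x^-)\ge v(x)-\sigma a,\qquad d^h(x^-,x^+)\le a+b.\tag{5.3}$$

*Step 2: moving $y$.* Let $y^+=\gamma(d_0-b-\varepsilon)$, and let $y^-$ minimize $u$ on $\overline B_\Omega(y^+,a+b)$. We have $k\tau=a-2k\delta_n\le d_0-b-\varepsilon$. The definition of $\varepsilon$ gives
$$\varepsilon\ge\kappa(a+b)+\omega+\delta'+2k\delta_n.$$
Therefore
$$d_\Omega(x^-,y^+)\le\delta'+d_0-b-\varepsilon-k\tau\le d_0-(1+\kappa)(a+b)-\omega.$$
By (2.4) and (5.3), both $(x^+,y^+)$ and $(x^-,y^-)$ lie in $\mathcal P$.

*Step 3: averaging.* Put $q=(b+\varepsilon)/(a+b)$ and $p=1-q$. Then $p\ge1/3$ and $pb-qa=-\varepsilon$. Lemma 4.2(a) gives $u(y)\ge pu(y^+)+qu(y^-)$. By the maximality of $(x,y)$,
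$$p\,w(x^+)+q\,w(x^-)-w(x)\le0.$$
On the other hand, (5.3) shows that the left side is at least
$$(1+2\lambda v(x))\,\sigma(pb-qa)+\lambda p\sigma^2b^2\ge\sigma\Big(\frac{\lambda s\rho^2}{363}-\frac32\varepsilon\Big).$$
This is positive by (5.2), a contradiction. ∎

### 5.3 Convergence Rates

*Proof of Theorem 2.1.* Set $\alpha=0$ in part 1, and in both parts put
$$N=\log\frac2{\max\{\xi,\alpha\}},\qquad\lambda=h+\omega^{1/3}+\sqrt{\xi N},\qquad f(t)=t+\lambda t^2.$$
After subtracting a constant from the labels, $|\mathbf u_n|\le C$ and $|v_s|\le C$ for $s\le1$. So $\lambda|\mathbf u_n|$ and $\lambda|v_s|$ are at most $1/4$ if $c$ is small. Define
$$E(s)=\max_{Z_s}\big(f(\mathbf u_n)-u\big).$$

Every $x\in\mathcal O_n$ is within $\delta_n$ of some $z\in\mathcal O$, and $|x-\pi_{\mathcal O_n}(z)|\le2\delta_n\le t_0h$. Assumption 3 gives $|\mathbf g_n(x)-u(x)|\le h+\delta_n+\delta'$. Since $S\le1$, we have $Z_2=\mathcal O_n$, and hence $E(2)\le C\lambda$.

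For $s\le1$, apply Proposition 5.2 to $v_s$ and $Z=Z_{2s}$. Since $v_s=\mathbf u_n$ on $Z_s\supset Z_{2s}$,
$$E(s)\le\max_{\Omega_n}\big(f(v_s)-u\big)\le E(2s)+\delta'+C\Big(sh+\frac\xi\lambda+\sqrt{\frac{s\omega}\lambda}\Big).$$
Sum over $s=1,\frac12,\dots,s_*$, where $s_*=2^{-J}$ and $J=\lceil\log_2(3/\max\{\lambda,\alpha\})\rceil$. We have $J\le CN$, $J\le C\log(3/\lambda)$ and $\delta'\le C\lambda^2$. Therefore
$$E(s_*)\le\max_{\Omega_n}\big(f(v_{s_*})-u\big)\le C\Big(\lambda+J\delta'+\frac{J\xi}\lambda+\sqrt{\frac\omega\lambda}\Big)\le C\lambda.$$

If $\lambda\ge\alpha$, then $s_*\le\lambda$, and Lemma 3.3 yields $\mathbf u_n-u\le C\lambda$. If $\lambda<\alpha$, then $3s_*\le\alpha$. The last assertion of Lemma 5.1, with $w=f(\mathbf u_n)$, $Z=Z_{s_*}$ and $\sigma=3s_*/2$, yields the same bound.

Changing the sign of the labels gives the opposite inequality. Finally, $|u-u\circ\pi_n|\le\delta'$ extends the estimate from $\Omega_n$ to $\overline\Omega$. ∎

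## 6 Sharpness of the Boundary Exponent

In this section $d\ge3$, $0<\beta\le1$, $\eta=1_{(0,1]}$ and $\delta_n\le h^2$. Every edge has length $h$.

We choose three constants in the following order: $K$ large, $a$ small, and $\varepsilon$ small. They depend only on $d$. Then we take $h$ sufficiently small and put
$$L=(\varepsilon^{-4}h^\beta)^{1/3},\qquad\mu=\varepsilon L,\qquad\text{so that}\quad h\le\varepsilon^4L^3.$$
The constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $K$. Those in $O_a(\cdot)$ may also depend on $a$, and we take $\varepsilon$ so small that each factor $O_a(\varepsilon)$ below is at most $a^3$ in absolute value. The symbol $o(\cdot)$ refers to $h\to0$. We write $\mathcal E$ for a quantity $C\varepsilon^4L^3$. It absorbs errors of size $O(h)$ and $o(L^3)$.

### 6.1 The Domain

Write $x=(r\cos\theta,r\sin\theta,z)$ with $z\in\mathbb R^{d-2}$. With $e_i$ the standard basis, let
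$$\Omega_0=\{1<|x|<2\},\qquad\bar x=\frac{e_1+e_3}{\sqrt2},\qquad U=B(\bar x,1/100),\qquad V=\frac{\bar x+e_2}{\sqrt2}.$$
Fix $g\in C_c^\infty(\mathbb R^d)$ with $g=\theta$ on $U$. Fix a ball $B_*=B(x_*,\varrho)$ with $|x_*|=1$ and $2B_*\subset U$. Let $\theta_*,z_*$ be the coordinates of $x_*$.

For $\theta_0\in2\pi L\mathbb Z$ and $m\in L^{5/2}\mathbb Z^{d-2}$, consider the arc of a great circle
$$\{|x|=1,\quad z=mr\cos(\theta-\theta_0),\quad L\le\theta-\theta_0\le4L\}.$$
Keep the arcs that are contained in $\frac12B_*$. They are at distance at least $cL^{5/2}$ from each other, since $\theta$ and $z/(r\cos(\theta-\theta_0))$ are Lipschitz on $U$.

Parametrize one such arc by arclength as $\gamma:[-\Lambda,0]\to\mathbb R^d$, with $\theta$ increasing, and continue $\gamma$ along its circle. Put $r_m=(1+|m|^2)^{-1/2}$ and $k_m=1-r_m^2\in[\frac13,\frac23]$. The angular momentum $r^2\dot\theta$ is constant along $\gamma$ and equals $r_m$. Hence
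$$\frac{r_m^2}{r^2}=r_m\dot\theta=1-k_m\sin^2(\theta-\theta_0).$$
It follows that $-CL\le\ddot\theta\le-cL$ on the arc. With $p=\gamma(0)$, it also follows that
$$\frac{3L}\Lambda=\frac{1-7k_mL^2}{r_m}+O(L^4),\qquad\frac1{r(p)}=\frac{1-8k_mL^2}{r_m}+O(L^4).\tag{6.1}$$
Thus $\theta$ is concave along the arc, while its average slope exceeds $|\nabla\theta(p)|=1/r(p)$. The proof rests on these two facts.

Let $t_k=kh(1-L^{5/2})$ for $-N\le k\le0$, where $N$ is minimal with $t_{-N}\le-\Lambda$. Define
$$D(t)=-KLt(t+\Lambda),\qquad\Gamma_k=(1-D(t_k))\gamma(t_k),\qquad T_k=\dot\gamma(t_k).$$
Then $D\le2KL^3$. The curve $(1-D)\gamma$ has speed $1+O(L^3)$, so
$$|\Gamma_{k+1}-\Gamma_k|\le h-2\delta_n.\tag{6.2}$$
With $A=500K\varepsilon^{-4}$, let
$$Q=\{sV+\nu:\ \nu\perp V,\ A|\nu|^\beta\le s\le5KL^3\}.$$
We call $\Gamma_k+Q$ a *needle*, and its part $P_k$ inside the open unit ball a *pit*. The needles of one arc form a *tunnel*.

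Until the end of Section 6.4 we assume the following:

- $\Omega$ satisfies Assumption 2.
- Inside $2B_*$, it is the union of $\Omega_0$ and the interiors of all needles.
- $\mathcal O\cap2B_*=\overline\Omega\cap(2B_*\setminus B_*)$.

For $w=sV+\nu\in Q$ we have $|\nu|\le\min\{h/100,\ s/A\}$. The vectors $\gamma(t_k)$ and $T_k$ are within $1/50$ of $\bar x$ and $e_2$, respectively. Hence
$$w\cdot T_k\ge|w|/2,\qquad0\le V\cdot T_k\le3/4,\qquad|\Gamma_k+w|\ge1-D(t_k)+|w|/2.\tag{6.3}$$
In particular, $P_{-N}=P_0=\emptyset$. Every needle reaches $\Omega_0$ and has geodesic diameter $O(L^3)$.

Projection onto $V^\perp$ shows that needles $k,k'$ of one tunnel are at distance at least $|k-k'|h/2$. Different tunnels are at distance greater than $h$. So the pits are disjoint and relatively open in $\overline\Omega$. Moreover, a vertex within $\delta_n$ of $\Gamma_k+Q$ lies in $\overline\Omega_0\cup P_k$.

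The next lemma says that a path cannot climb the needles while it advances along the tunnel at full speed.

**Lemma 6.1.** *Let $w,w'\in Q$ and $|(\Gamma_{k'}+w')-(\Gamma_k+w)|\le h$. For $b\in\{1,\frac65\}$,*
$$t_{k'}-t_k+b\,(w'\cdot T_{k'}-w\cdot T_k)\le(1+CL^{5/2})h.$$

*Proof.* Let $i=k'-k$, so that $|i|\le2$. Up to errors $O(L^{5/2}h)$, the left side equals $ih+b(w'-w)\cdot T_k$, and $(\Gamma_{k'}-\Gamma_k)\cdot T_k$ equals $ih$.

If $i\ge1$, projection onto $T_k$ gives $(w'-w)\cdot T_k\le(1-i)h+CL^{5/2}h$, and the claim follows. If $i\le0$, then $|w'-w|\le(1+|i|)h$, and so
$$(w'-w)\cdot T_k\le\tfrac34|w'-w|+\tfrac h{50}\le\tfrac45(1+|i|)h.$$
The claim follows because $\frac65\cdot\frac45<1$. ∎

### 6.2 Test Functions

The function $H=\log r-\frac12\log(1-|z|^2)$ is comparable to $|x|-1$ on $U$ and satisfies $rH_r=1$. Put
$$\zeta=\tfrac12(\theta-\theta_*)^2+|z-z_*|^2+2H.$$
We add a boundary layer to $\zeta$, in the spirit of the perturbed test function method [9].

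Let $I=[4+a,4+2a]+2\pi\mathbb Z$. Choose a real trigonometric polynomial $\sum_{j\ne0}c_je^{ijX}$ that is at most $-4$ outside $I$. For $Y\ge-1$ set
$$\Theta(X,Y)=-\sum_{j\ne0}c_jj^{-2}e^{ijX-j^2Y},$$
and cut it off smoothly for $Y<-1$. All derivatives of $\Theta$ are bounded, and $\Theta_Y=\Theta_{XX}$ for $Y\ge-1$. For some $y_0\in(0,a^2]$,
$$\Theta_Y(X,Y)\le-3\quad\text{if }X\notin I\text{ and }0\le Y\le y_0.\tag{6.4}$$
Define
$$W=\theta+\mu\zeta+\mu L^2\,\Theta(\theta/L,H/L^2),\qquad W^\pm=\pm\theta-L^2(\theta^2+H).$$

**Lemma 6.2.** *Let $(F,\mu_F)$ be $(W,\mu)$ or $(W^\pm,L^2)$. Let $x\in\overline\Omega_0\cap\overline B_*$ and $e=\nabla F(x)/|\nabla F(x)|$. For $|s|\le2L$ and $0\le R\le t\le L$,*
$$F(x+se)\le F(x)+s|\nabla F(x)|-c\mu_Fs^2+C|s|^3,\tag{6.5}$$
$$\max_{\overline B(x-Re,t)}F\le F(x+(t-R)e)+Ct^3.\tag{6.6}$$

*Proof.* Let primes denote derivatives in $(r,z)$. Then
$$D^2F[\nabla F,\nabla F]=\frac{F_\theta^2}{r^4}(F_{\theta\theta}-rF_r)+\frac{2F_\theta}{r^2}\nabla'F\cdot\nabla'F_\theta+D'^2F[\nabla'F,\nabla'F].$$
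In all cases $F_{\theta\theta}-rF_r=-\mu_F$ at $x$. For $F=W$ we have
$$\nabla'W=O_a(\varepsilon L),\qquad\nabla'W_\theta=O_a(\varepsilon),\qquad D'^2W=O_a(\varepsilon/L),$$
so the last two terms are $O_a(\varepsilon)\mu$. For $F=W^\pm$ they are $O(L^6)$. Hence $D^2F(x)[e,e]\le-c\mu_F$.

We have $\nabla F=\pm\nabla\theta+O(L)$ and $\nabla H\perp\nabla\theta$. Along the segment $x+se$, $|s|\le2L$, the $j$-th derivatives of $\theta/L$ and $H/L^2$ are therefore $O(L^{-j})$ for $j=1,2,3$. It follows that on this segment
$$|\partial_s^3F|+|\partial_s\nabla F|\le C,\qquad\partial_sF\ge1/2.$$
This proves (6.5).

A point of $\overline B(x-Re,t)$, $t>0$, has the form $x+se+\nu$, where $\nu\perp e$, $|s|\le2t$ and $s\le t-R-|\nu|^2/(2t)$. Since $|D^2F|\le1/(4L)$ on $U$,
$$F(x+se+\nu)\le F(x+(t-R)e)-\frac{|\nu|^2}{4t}+Ct|\nu|+\frac{|\nu|^2}{8L}.$$
Maximizing over $|\nu|$ gives (6.6). ∎

### 6.3 The Continuum Solution

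**Lemma 6.3.** *We have $|u-\theta|\le CL^2$ on $\overline\Omega\cap B_*$.*

*Proof.* Every point of a pit is within geodesic distance $O(L^3)$ of $\overline\Omega_0$. So it suffices to show that the maximum $m_0$ of $\pm u-W^\pm$ over $\overline\Omega_0\cap\overline B_*$ is at most $CL^2$. Let $x$ be a maximum point, and let $R=c_1L^2$ with $c_1$ small. If $\operatorname{dist}_\Omega(x,\mathcal O)\le5R$, the bound follows from Lipschitz continuity. We rule out the other case, in which $B_\Omega(x,5R)\subset B_*$.

Put $F=W^\pm+m_0$ and $y=x-Re$, with $e$ as in Lemma 6.2. Since $x\cdot\nabla F(x)<0$, the segment $[y,x]$ lies in $\overline\Omega_0$. By (6.5),
$$b:=(F(x)-F(y))/R\ge|\nabla F(x)|.$$
Let $G$ be the union of $B_\Omega(y,2R)$ and all pits that meet it, with $y$ removed. A point $x'\in\partial G\setminus\{y\}$ lies in $\overline\Omega_0$, and $t=d_\Omega(y,x')$ belongs to $[2R,3R]$. For small $c_1$, Lemma 6.2 gives
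$$\pm u(x')\le F(x')\le F(x)+b(t-R)-cL^2R^2\le F(y)+b't,$$
where $b'=b-cL^2R/3>0$. Also $\pm u(y)\le F(y)$. Now (2.3) gives $\pm u(x)\le F(y)+b'R<F(x)$, a contradiction. ∎

### 6.4 The Graph Solution

Fix a tunnel and put $\lambda=1+\mu(\theta_0-\theta_*)$. In the region where $|\theta-\theta_0|\le5L$ and $(r,z)$ is within $CL^2$ of its value at $p$, the definition of $W$ gives
$$W=\text{const}+\lambda\theta+O_a(\varepsilon L^3),\qquad|\nabla W|=\lambda/r+O_a(\varepsilon L^2).\tag{6.7}$$
Along the arc we have $H=0$, and $(W\circ\gamma)''=\ddot\theta+O_a(\varepsilon L)$. Hence on $[-\Lambda,0]$,
$$(W\circ\gamma)'=\lambda/r_m+O(L^2),\qquad-C_2L\le(W\circ\gamma)''\le0,\tag{6.8}$$
with $C_2\ge1$ depending only on $d$. We fix $K=5C_2$.

Given $\sigma=\lambda/r_m+O(L^2)$, let $\varphi(t)=W(\gamma(t))-\sigma t$. Within distance $CL^3$ of $\gamma(t_k)$ we have $\nabla W=\sigma T_k+O(L)$, and $\gamma(t_k)\perp T_k$. So if $x$ is within $\delta_n$ of $\Gamma_k+w$ with $w\in Q$, then
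$$W(x)=\varphi(t_k)+\sigma(t_k+w\cdot T_k)+o(L^3).\tag{6.9}$$

Let $v=\mathbf u_n-\text{const}$, with the constant chosen so that $\psi=v-W$ has maximum $0$ on $\Omega_n\cap\overline\Omega_0\cap B_*$. Note that $\frac34B_*$ contains no labeled vertex.

**Lemma 6.4.** *Let $\sigma$ and $\varphi$ be as above. Let $x$ be a vertex within $\delta_n$ of $\Gamma_k+w$, where $w\in Q$. Then one of the following holds.*

(i) *$\psi(x)+\varphi(t_k)\le\varphi(-\Lambda)+\mathcal E$.*

(ii) *There are $j>-N$ and a vertex $x'\in\overline\Omega_0$ such that $|x'-\gamma(t_j)|\le CL^3$, $S^+v(x')\ge\sigma$, and*
$$\psi(x')+\varphi(t_j)\ge\psi(x)+\varphi(t_k)+\tfrac1{10}\big(D(t_j)-2|w|\big)_+-\mathcal E.$$

*Proof.* Put $x_k=x$ and $x_l=\pi_n(\Gamma_l+w)$ for $-N\le l<k$. By (6.2) these vertices form a path. Since $P_{-N}=\emptyset$, we have $\psi(x_{-N})\le0$. Also $t_l=lh+o(L^3)$, and $w\cdot T_l$ varies by $o(L^3)$ along the path.

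If $v(x)-v(x_{-N})\le\sigma(k+N)h$, then (6.9) gives (i). Otherwise, Lemma 3.2(b) and (6.9) give $l>-N$ with
$$S^+v(x_l)\ge\sigma,\qquad\psi(x_l)+\varphi(t_l)\ge\psi(x)+\varphi(t_k)-\mathcal E.$$
If $x_l\in\overline\Omega_0$, then $D(t_l)\le|w|+\delta_n$, and (ii) holds with $x'=x_l$ and $j=l$.

In the remaining case, $x_l=\Gamma_l+\tilde w\in P_l$ with $|\tilde w-w|\le\delta_n$. A $\sigma$-ascent from $x_l$ must leave the pits of this tunnel. Let $x'\in\overline\Omega_0$ be its first vertex outside them. Let $\Gamma_j+w'\in P_j$ be the preceding vertex, reached after $i$ edges. Then $|w'|\ge D(t_j)-h$, so (6.3) gives
$$\Delta:=w'\cdot T_j-\tilde w\cdot T_l\ge\tfrac12D(t_j)-|w|-h.$$
Sum Lemma 6.1 over the $i$ edges, for both values of $b$, and divide by $1+CL^{5/2}$. Since $|t_j-t_l|+|\Delta|=O(L)$, we obtain
$$ih\ge t_j-t_l+\Delta+\tfrac15\Delta_+-o(L^3).$$
Now (ii) follows from $v(x')\ge v(x_l)+\sigma ih$, from (6.9) at $x_l$ and $\Gamma_j+w'$, and from $\sigma\ge1$. ∎

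Apply the lemma to a vertex $x\in P_k$, with $\sigma=(W\circ\gamma)'(t_k)$. By (6.8), $\varphi$ attains its maximum over $[-\Lambda,0]$ at $t_k$. Either alternative therefore gives $\psi(x)\le\mathcal E$. Thus
$$\psi\le\mathcal E\quad\text{at all vertices of }B_*.\tag{6.10}$$

We also need a midpoint inequality. Let $x,y$ be vertices within $\delta_n$ of the ends of a curve in $\overline\Omega\cap\frac12B_*$ of length $R\le L$. Then
$$2v(x)\le v(y)+\max\{v(x'):\ x'\in\Omega_n,\ |x'-y|\le2R+4h\}.\tag{6.11}$$
This is trivial if $v(x)\le v(y)$. Otherwise, Lemma 3.1 gives a path $x=x_0,\dots,x_k=y$ with $kh\le R+2h$. Apply Lemma 3.2(b) with $\sigma=(v(x)-v(y))/(kh)$, and follow a $\sigma$-ascent from $x_i$ for $k+i$ edges. Its endpoint $x'$ satisfies $|x'-y|\le2kh$ and $v(x')\ge2v(x)-v(y)$.

**Proposition 6.5.** *There is $c_2>0$, depending only on $d$, such that for small $h$,*
$$\max_{\Omega_n\cap B_*}|\mathbf u_n-\theta|\ge c_2\varrho^2\mu.$$

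*Proof.* Suppose not. On $\overline\Omega_0\cap(B_*\setminus\frac14B_*)$ we have $W-\theta\ge c\varrho^2\mu-o(L)$. At the vertex $\pi_n((1+\delta_n)x_*)\in\overline\Omega_0$ we have $W-\theta=o(L)$. So if $c_2$ is small, the maximum $\psi(x_0)=0$ is attained at a vertex $x_0\in\overline\Omega_0\cap\frac14B_*$.

*Step 1: $x_0$ lies near the end of a tunnel.* Let $e=\nabla W(x_0)/|\nabla W(x_0)|$ and $R=c_1\mu$. Suppose that $[x_0-Re,x_0]\subset\overline\Omega_0$. Then (6.10), (6.11) and Lemma 6.2 give
$$2W(x_0)\le W(x_0-Re)+W(x_0+Re)+CR^3+\mathcal E\le2W(x_0)-c\mu R^2+CR^3+\mathcal E.$$
For a small constant $c_1=c_1(d)$ this implies $\varepsilon^3L^3\le C\varepsilon^4L^3$, which is false for small $\varepsilon$. So the segment leaves $\overline\Omega_0$.

Now $|x_0-se|^2\ge|x_0|^2-2s\,x_0\cdot e$, and
$$x\cdot\nabla W=\mu\Big(\frac{2+\Theta_Y}{1-|z|^2}+2z\cdot(z-z_*)\Big).$$
Hence $x_0\cdot e>0$ and $H(x_0)=O_a(\varepsilon^2L^2)\le y_0L^2$. By (6.4), $\theta(x_0)/L\in I$.

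We can therefore choose a tunnel whose endpoint $p$ satisfies
$$\theta(x_0)-\theta(p)\in[aL,2aL],\qquad|(z/r)(x_0)-(z/r)(p)|\le CL^{5/2}.$$
From now on $\gamma,\Lambda,\lambda,D$ refer to this tunnel.

*Step 2: $\psi$ almost vanishes at $p$.* The curve from $p$ to $x_0$ that is affine in the coordinates $(\theta,|x|,z/r)$ lies in $\overline\Omega_0$. Along it, $(r,z)$ moves by $O(a^2L^2)$. Its length therefore satisfies
$$R'\le r(p)\big(\theta(x_0)-\theta(p)\big)+Ca^3L^3.$$
Lemma 6.2 with $R=0$ gives, for $x\in\overline\Omega_0\cap B_*$ and $t\le L$,
$$\max_{\overline B(x,t)}W\le W(x)+t|\nabla W(x)|+Ct^3.\tag{6.12}$$
Using (6.10)–(6.12) and then (6.7), we find
$$v(\pi_n(p))\ge2W(x_0)-W(p)-2R'|\nabla W(p)|-Ca^3L^3\ge W(p)-Ca^3L^3.$$

*Step 3: the tunnel forces a large slope.* Let $\sigma=\lambda(1-\frac{15}2k_mL^2)/r_m$. By (6.1) and (6.7),
$$\varphi(0)-\varphi(-\Lambda)\ge cL^3,\qquad\lambda/r(p)\le\sigma-cL^2.\tag{6.13}$$
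Apply Lemma 6.4 to $\pi_n(p)$, with $k=0$ and $w=0$. For small $a$, Step 2 and (6.13) exclude (i). So we obtain $j$ and $x'$ as in (ii).

The function $\varphi(0)-\varphi(t)+D(t)/10$ is concave on $[-\Lambda,0]$, by (6.8) and $K=5C_2$. It vanishes at $0$ and is at least $cL^3$ at $-\Lambda$. Hence it is at least $cL^2|t|$, and
$$0\ge\psi(x')\ge cL^2|t_j|-Ca^3L^3.$$
It follows that $\psi(x')\ge-Ca^3L^3$ and $|t_j|\le Ca^3L$. Since $\dot r=O(L)$ along the arc, $r(x')=r(p)+O(a^3L^2)$. For small $a$, (6.7) and (6.13) give $|\nabla W(x')|\le\sigma-cL^2$.

Finally, follow a $\sigma$-ascent from $x'$ for $\lfloor aL/h\rfloor$ edges, to a vertex $x''$. By (6.12),
$$\psi(x'')\ge\psi(x')+aL\big(\sigma-|\nabla W(x')|\big)-Ca^3L^3\ge(ca-Ca^3)L^3.$$
For small $a$ and $\varepsilon$, this contradicts (6.10). ∎

### 6.5 Proof of Theorem 2.5

By Lemma 6.3 and Proposition 6.5, there is $c_0=c_0(d)>0$ such that for each ball $B_*$ and all sufficiently small $h$,
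$$\max_{\Omega_n}|u-\mathbf u_n|\ge c_2\varrho^2\varepsilon L-CL^2\ge c_0\varrho^2h^{\beta/3}.\tag{6.14}$$
The threshold for $h$ does not depend on the point cloud, or on the shape of $\Omega$ outside $2B_*$.

Choose balls $B_j=B(x_j,\varrho_j)$ with $|x_j|=1$ and $x_j\to\bar x$, such that the balls $2B_j\subset U$ are disjoint. Choose $h_j\to0$ so small that (6.14) applies to $B_j$ and $\vartheta(h_j)\le c_0\varrho_j^2$. Let $\Omega$ be the union of $\Omega_0$ and the interiors of the needles constructed for all pairs $(B_j,h_j)$. Let $\mathcal O=\overline\Omega\setminus\bigcup_jB_j$.

It remains to check the regularity of $\Omega$. In $2U$, the set $\Omega_0$ is the strict epigraph of a smooth function in the direction $V$. By the computation in (6.3), removing the truncation $s\le5KL^3$ adds only points of $\Omega_0$ there. So in $2U$, the set $\Omega$ is the strict epigraph of the infimum of this smooth function and a family of translates of $A|\cdot|^\beta$. The constant $A$ is the same for all $j$, so the infimum is $\beta$-Hölder. Outside $\overline U$ the boundary is smooth.

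Thus $\Omega$ is a bounded $C^{0,\beta}$ domain, and it satisfies Assumption 2 by Proposition 4.1. Applying (6.14) to $B_j$ proves the theorem. ∎
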